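# Minimax rates and optimal oracle inequalities for the Aalen multiplicative intensity under arbitrary predictable exposure

Claude

*Autonomous unpublished manuscript*

We estimate the intensity $s$ in Aalen's multiplicative model, with quadratic loss weighted by the observed exposure $Y$. We assume only known bounds $s\le 1$ and $Y\le A$, so that $Y$ may depend on the past in any unknown way. Consider algebraic polynomials, trigonometric polynomials, or piecewise polynomials on a regular partition (histograms excepted), of dimension $2\le D\le\sqrt A$, with $A$ large. We prove that the minimax risk on these models is of order $D\sqrt{\log A}$, whereas least-squares and maximum likelihood estimators can lose $D\log A$. The order $\sqrt{\log A}$ also holds for every regular analytic family with at least two parameters. On the same linear models we determine, up to universal constants, which oracle inequalities are possible. For $1\le K\le\sqrt{\log A}$, a penalized estimator has a risk of order at most $K$ times the squared bias plus $D(\log A)/K$, and no estimator improves on this trade-off. The lower bounds use exposures that are switched on and off.

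*Keywords:* counting processes; minimax risk; model selection; multiplicative intensity model; predictable exposure; total positivity

## 1. Introduction

### 1.1. The bibliographical context

A counting process $N$ on $[0,1]$ follows Aalen's multiplicative intensity model if its compensator in a filtration $(\mathcal F_t)$ is given by

$$\mathrm d\Lambda_t=Y_t\,s(t)\,\mathrm dt. \tag{1.1}$$

Here the *exposure* $Y\ge0$ is observed and $s$ is an unknown deterministic function. Poisson processes, censored lifetimes and Markov transitions are the usual examples (Andersen *et al.* 1993). Since $Y$ need only be predictable, the model also covers a study that is suspended and resumed in response to its own events, by a rule unknown to the statistician.

Reynaud-Bouret (2006) proposed to measure errors in the random norm weighted by $Y$, and sought oracle inequalities for this norm under (1.1). She obtained them for histograms, when $N$ aggregates independent individuals with boundedly many jumps. For general processes with non-vanishing exposure, she obtained them for random spaces built from $Y$, with an extra logarithmic factor. What can be achieved on ordinary deterministic models under (1.1) alone was left open.

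Baraud and Birgé (2009), Comte *et al.* (2011) and Sart (2021) developed model selection for hazard rates and transition intensities from independent observations. For general counting processes, van de Geer (1995) bounded the error of maximum likelihood by entropy, and Hansen *et al.* (2015) studied the Lasso under conditions on the Gram matrix.

The closest results concern linear regression with adaptively chosen covariates. There the squared error of least squares in the design norm is controlled by a log-determinant, of order $D\log A$ when $A$ is the sample size (Lai and Wei 1982; Abbasi-Yadkori *et al.* 2011). Lattimore (2023) showed, in a Gaussian model, that this bound cannot be improved in general. See Khamaru *et al.* (2021) and Chen *et al.* (2026) for related lower bounds, and Duchi and Haque (2024) for the iterated logarithm that appears with a single parameter. One might therefore expect the cost of a $D$-dimensional model under (1.1) to be either $D$, as for Poisson processes, or $D\log A$.

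We show that it is neither. Assume that $s\le1$ and $Y\le A$, with $A$ large. On the classical spaces defined below, with $2\le D\le\sqrt A$, the following holds.

* The minimax risk is of order $D\sqrt{\log A}$ (Corollary 1).
* Projection and maximum likelihood estimators do not attain it. They can lose $D\log A$ even when $s$ is constant (Theorem 3).
* An oracle inequality with leading constant $C_1\ge1$ and remainder $C_2D$ is possible exactly when $C_2\gtrsim\sqrt{\log A}$ and $C_1C_2\gtrsim\log A$, up to universal constants in $C_1$ and $C_2$ (Theorems 1 and 2).

The gain over the log-determinant comes from the direction of time. The exposure can react to the data, but it cannot return to an earlier time. The difference of two candidates therefore changes sign only a few times during the experiment, and a suitable test of the residuals exploits this.

### 1.2. General tools

We observe $N$ and $Y$ on $[0,1]$ under the following assumption.

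**Assumption 1.** *We have $0\le s\le1$ and $0\le Y\le A$, where $A\ge1$ is known.*

A known bound $s\le R$ reduces to this case on replacing $(s,Y,A)$ by $(s/R,RY,RA)$. An *instance* is a filtered probability space carrying $(N,Y)$, together with a function $s$, such that (1.1) and Assumption 1 hold. We set

$$\mathrm d\mu=Y_t\,\mathrm dt,\qquad \mathrm dM=\mathrm dN-s\,\mathrm d\mu,\qquad \|f\|^2=\int_0^1f^2\,\mathrm d\mu,\qquad L=\log(\mathrm e+A).$$

Thus $\|f\|^2/A$ is the squared random norm of Reynaud-Bouret (2006).

A *model* $S$ is a set of measurable functions with values in $[0,1]$, and $d(s,S)=\inf_{f\in S}\|s-f\|$. Its minimax risk is

$$\mathcal R(S)=\inf_{\hat s}\ \sup\ \mathbb E\|\hat s-s\|^2,$$

where the supremum is over all instances with $s\in S$. The law of $Y$ is thus a nuisance parameter.

The model associated with a linear space consists of its elements with values in $[0,1]$. Let $\mathcal P_{m,r}$ be the space of piecewise polynomials of degree less than $r$ on a partition $m$ of $[0,1]$ into $|m|$ intervals. Let $\mathcal T_D$ be the space of $1$-periodic trigonometric polynomials of degree at most $(D-1)/2$, for odd $D$. The *classical spaces* are:

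* $\mathcal P_{m,r}$, with $r\ge2$ and $m$ a partition into equal intervals (possibly just one), of dimension $D=r|m|$;
* $\mathcal T_D$, with $D\ge3$.

A *regular analytic family* is a model $\{s_\theta,\theta\in\Theta\}$ with the following properties. The set $\Theta$ is a compact subset of a Euclidean space, with non-empty interior. The function $s_\theta(t)$ is positive, and real-analytic near $\Theta\times[0,1]$. The map $\theta\mapsto s_\theta$ is injective, and its partial derivatives are linearly independent functions for each $\theta\in\Theta$. The Gompertz hazards $\exp(\theta_1+\theta_2t)$ are an example.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise. Section 2 constructs the estimator, Section 3 shows that it is optimal, and Section 4 contains the proofs.

## 2. Penalized residual estimators

### 2.1. Study on one model

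We begin with a heuristic. Cut time into $k\approx DL$ cells, on each of which the information about the model grows by a constant factor. Under the true $s$, the standardized residuals $z_j$ of the cells behave like independent Gaussian variables, so $\sum z_j|z_j|$ is of order $\sqrt k$. A candidate lying below $s$ shifts $z_j$ by some $b_j\ge0$. This increases the sum by at least $\frac12\sum b_j^2$, *however the shifts depend on the data*. With $D$ sign changes, we can hope to exclude all candidates at squared distance much more than $\sqrt{Dk}=D\sqrt L$.

A similar square root occurs in testing against a positive cone (Wei *et al.* 2019). Estimation by constraining residuals is in the spirit of Davies and Kovac (2001).

The difficulty is to choose the cells predictably, in such a way that the $b_j$ see a fixed fraction of the norm.

A *gauge with $k$ cells* consists of a predictable process $\sigma\ge0$ and stopping times $0=\tau_0\le\dots\le\tau_k=1$, all computed from the past of $Y$. The cells $I_j=(\tau_{j-1},\tau_j]$ must satisfy

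$$\int_{I_j}\sigma^2\,\mathrm d\mu\le1 .$$

We put $a_j(h)=\sup_{I_j}|h|/\sigma$, with $0/0=0$ and $a_j=0$ for an empty cell. A function $h$ has *at most $Z$ sign intervals* if $(0,1]$ can be cut into at most $Z$ intervals, on each of which $h\ge0$ a.e. or $h\le0$ a.e.

**Definition.** Let $B,D\ge1$. A set $H$ of functions is *$(B,D)$-tame* if there is a gauge with at most $BDL$ cells that has the following property. For every exposure, each $h\in H$ is within uniform distance $A^{-1/2}$ of a function $h^*$ that is bounded by $1$, has at most $BD$ sign intervals, and satisfies

$$\sum_j a_j(h^*)^2\le B\,(\|h^*\|^2+D). \tag{2.1}$$

**Proposition 1.**

(i) *There is a universal $B$ such that, for all $m$ and $r\ge1$, the functions of $\mathcal P_{m,r}$ bounded by $1$ form a $(B,r|m|)$-tame set. Likewise, those of $\mathcal T_D$ form a $(B,D)$-tame set.*

(ii) *Consider a $D$-dimensional space of bounded measurable functions, each with at most $Z$ sign intervals. Its elements bounded by $1$ form a $(B,D)$-tame set, with $B$ depending only on $D$ and $Z$.*

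(iii) *If $S$ is a regular analytic family, then $S-S$ is $(B,1)$-tame, with $B$ depending only on $S$.*

The universal constant in (i) comes from an inequality of Bernstein type. It holds for every exposure, with a weight that does not anticipate.

**Lemma 1.** *Let $D\ge2$. There is a positive continuous function $\sigma$, with $\sigma(t)$ depending only on $Y$ up to time $t$, such that*

$$\int_0^1\sigma^2\,\mathrm d\mu\le CD(D+L)$$

*and the following holds. For every polynomial $h$ of degree less than $D$ bounded by $1$ on $[0,1]$, the function $h^2/\sigma^2$ is at most $\|h\|^2+1$, and its total variation is at most $6(\|h\|^2+1)$.*

### 2.2. Control of the residual statistic

Fix a $(B,D)$-tame set $H$, its gauge, and a number $1\le K\le\sqrt L$. Put $\lambda=\sigma\wedge1$. For a measurable $g:[0,1]\to[0,1]$, define

$$E_j^\pm(g)=\exp\Big(\pm\int_{I_j}\lambda\,\mathrm dN-\int_{I_j}(\mathrm e^{\pm\lambda}-1)\,g\,\mathrm d\mu\Big),$$

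$$\psi_j=E_j^+-E_j^-,\qquad \zeta_j=E_j^++E_j^- .$$

The statistic $\psi_j(g)$ replaces $z_j|z_j|$. It decreases with $g$, and it is exactly centred at $g=s$ although the cells are random. Let $\bar\psi_j$ be $\psi_j$ clipped to $[-K,K]$.

For a signed measure $\nu$ and $y>0$, the truncated variation (Łochowski 2008) is

$$\mathrm{TV}_y(\nu)=\sup\sum_i\big(|\nu(J_i)|-y\big).$$

The supremum is over finite, possibly empty, families of disjoint intervals $J_i$, open on the left and closed on the right. A finite sequence is viewed as a measure on the integers.

Put $B'=100B$. For an integer $a\ge1$, let $\nu_{j,a}(g)$ be the measure $(a\sigma\wedge1)(\mathrm dN-g\,\mathrm d\mu)$ restricted to $I_j$, and set

$$\xi_j(g)=\sup_{a\ge1}\big\{\mathrm{TV}_{B'}(\nu_{j,a}(g))-12a^2/B'\big\}.$$

The residual statistic is $W=W_1+W_2+W_3$, where

$$W_1=\frac1K\sum_j(\zeta_j\wedge K)^2,\qquad W_2=\mathrm{TV}_K\big((\bar\psi_j)_j\big),\qquad W_3=\sum_j(\xi_j-K)_+ .$$

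The main term is $W_2$. The other two control the cells that contain a large residual or a sign change.

**Proposition 2.** *There is a constant $\kappa\ge1$, depending only on $B$, such that for every instance and every $x\ge0$,*

$$\mathbb P\big[W(s)>\kappa(DL/K+Kx)\big]\le\mathrm e^{-x}.$$

**Proposition 3.** *There is a constant $C$, depending only on $B$, such that on every path, for all $h\in H$ and all measurable $g,g':[0,1]\to[0,1]$,*

$$\|h\|^2\le C\big[W(g)+W(g')+K\|g'-g-h\|^2+DL/K\big].$$

### 2.3. Oracle inequalities

Let $\{S_m,m\in\mathcal M\}$ be a finite family of models, with numbers $D_m\ge1$ and weights $\Delta_m\ge0$.

**Assumption 2.** *We have $\sum_m\mathrm e^{-\Delta_m}\le1$, and $S_m-S_{m'}$ is $(B,D_m+D_{m'})$-tame for all $m,m'\in\mathcal M$.*

By Proposition 1, the second condition holds with a universal $B$, and with $D_m$ the dimension, for each of the following families:

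* algebraic polynomials of arbitrary degrees;
* trigonometric polynomials of arbitrary degrees;
* piecewise polynomials of a common degree on arbitrary partitions into intervals.

Let $W_{m,m'}$ be the residual statistic of $S_m-S_{m'}$, and define

$$\mathrm{pen}(m)=\kappa\Big(\frac{D_mL}{K}+K\Delta_m\Big),$$

$$\overline W(g)=\max_{m,m'}\big(W_{m,m'}(g)-\mathrm{pen}(m)-\mathrm{pen}(m')\big)_+,$$

$$\gamma(f)=\inf_{g:[0,1]\to[0,1]}\big\{K\|f-g\|^2+\overline W(g)\big\}.$$

The *penalized residual estimator* $\tilde s\in S_{\hat m}$ minimizes $\gamma(f)+\mathrm{pen}(m)$, to within $1$, over $m\in\mathcal M$ and $f\in S_m$. Both $\overline W$ and $\gamma$ are continuous on $\mathbb L^2(\mathrm dt)$. All infima can therefore be taken over countable sets, and $\tilde s$ can be chosen measurable.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le K\le\sqrt L$. There is a constant $C$, depending only on $B$, such that for every instance and every $x\ge0$, with probability at least $1-\mathrm e^{-x}$,*

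$$\|s-\tilde s\|^2\le C\min_{m\in\mathcal M}\Big\{K\,d^2(s,S_m)+\frac{D_mL}{K}+K\Delta_m\Big\}+CKx .$$

*Consequently,*

$$\mathbb E\|s-\tilde s\|^2\le C\min_{m\in\mathcal M}\Big\{K\,\mathbb E\,d^2(s,S_m)+\frac{D_mL}{K}+K\Delta_m\Big\}.$$

Neither independence nor a lower bound on $Y$ or $s$ is required. The choice $K=1$ gives the penalty $D_mL$ suggested by the log-determinant. The choice $K=\sqrt L$ gives $\sqrt L$ times the usual oracle bound $\min_m\{\mathbb E\,d^2(s,S_m)+D_m+\Delta_m\}$. For a single model containing $s$, it also gives a confidence ball of squared radius $C\sqrt L\,(D+x)$.

## 3. Optimality

### 3.1. Minimax risk

**Theorem 2.** *There are universal constants $A_0$ and $c$ with the following property. Let $A\ge A_0$, and let $S$ be the model associated with a classical space of dimension $D\le\sqrt A$.*

(i) *We have $\mathcal R(S)\ge cD\sqrt L$.*

(ii) *Suppose that an estimator satisfies, for some $C_1\ge1$ and for every instance,*

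$$\mathbb E\|\hat s-s\|^2\le C_1\,\mathbb E\,d^2(s,S)+C_2D .$$

*Then $C_2\ge c\max(\sqrt L,\,L/C_1)$.*

*For a regular analytic family with at least two parameters, $\mathcal R(S)\ge c\sqrt L$ for $A\ge A_0$, where $c$ and $A_0$ now depend on the family.*

Theorem 1 attains the bound in (ii) along its whole range. In particular, under (1.1) alone, no estimator satisfies an oracle inequality on these models with a bounded leading constant and a penalty proportional to the dimension. Taking $K=\sqrt L$ in Theorem 1 gives the following.

**Corollary 1.** *For $A\ge A_0$ and a classical space of dimension $D\le\sqrt A$,*

$$cD\sqrt{\log A}\le\mathcal R(S)\le CD\sqrt{\log A}.$$

*For each regular analytic family with at least two parameters, $\mathcal R(S)\asymp\sqrt{\log A}$ as $A\to\infty$. For each fixed space as in Proposition 1(ii), $\mathcal R(S)=O(\sqrt{\log A})$.*

In the normalization of Reynaud-Bouret (2006), with $s\le R$, the first rate is $RD\sqrt{\log(AR)}/A$.

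Some restriction on sign changes is necessary. The proof of Theorem 2 also exhibits a three-dimensional space, depending on $A$, whose minimax risk is at least $c\log A$.

### 3.2. Projection and maximum likelihood estimators

The projection estimator minimizes $-2\int f\,\mathrm dN+\|f\|^2$ over a linear space. When $Y$ is deterministic and $s$ lies in the space, its risk is at most $D$. With a predictable exposure it is no longer rate-optimal.

**Theorem 3.** *Let $A\ge A_0$, and consider a classical space of dimension $D\le\sqrt A$, with associated model $S$. There is an instance with $s\equiv1/2$ for which, with probability at least $1-C/L$,*

$$\|\hat s-s\|^2\ge cDL .$$

*Here $\hat s$ may be the projection estimator on the space, the least-squares estimator on $S$, or the maximum likelihood estimator on $S$.*

### 3.3. Conclusion

These results give the cost of Aalen's model in its full generality, and they leave room for better bounds in special cases. The lower bounds use exposures with values in $\{0,A\}$ that are switched on and off. They do not apply to ordinary right-censoring, and Theorem 2 does not apply when the law of $Y$ is known. We do not claim that Theorem 1 is sharp for histograms or over smoothness classes. We have not tried to make $\tilde s$ easy to compute, or its constants small.

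## 4. Proofs of the main results

**Proof of Lemma 1.** The weight is a Christoffel function computed by recursive least squares, with forgetting in two moving directions. Directional forgetting is a device from system identification (Kulhavý 1987).

*Construction.* Let $\varphi(t)=((1+t)^i)_{0\le i<D}$, so that $|\varphi|\le2^D$ and $|\varphi'|\le4^D$ on $[0,1]$. Let $V_0=121^{-D}I$. If $h=\theta^{\mathsf T}\varphi$ is bounded by $1$ on $[0,1]$, the Bernstein–Walsh inequality gives $|h|\le11^D$ on the complex circle $|1+t|=1$. Hence $\theta^{\mathsf T}V_0\theta\le1$ by Parseval's identity.

For a positive definite matrix $V$, define the positive definite matrix

$$\Gamma_{il}=\varphi^{(i)}(t)^{\mathsf T}V^{-1}\varphi^{(l)}(t),\qquad 0\le i,l<D,$$

and put

$$\sigma^2=\Gamma_{00},\qquad \nu=\frac{(\Gamma_{00}\Gamma_{11}-\Gamma_{01}^2)^{1/2}}{\Gamma_{00}},\qquad u_0=\frac\varphi\sigma,\qquad u_1=\frac{\varphi'-(\Gamma_{01}/\Gamma_{00})\varphi}{\nu\sigma}.$$

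The vectors $u_0,u_1$ are orthonormal for $V^{-1}$. Let $V_t$ be the solution of

$$\dot V=Y\varphi\varphi^{\mathsf T}-\tfrac14\nu\,(u_0u_0^{\mathsf T}+u_1u_1^{\mathsf T}) \tag{4.1}$$

started at $V_0$. The right-hand side is locally Lipschitz in $V$ on the positive definite cone. There is thus a unique maximal absolutely continuous solution, and it is a measurable non-anticipating function of $Y$.

Put $U(t)=\int_0^t\sigma^2\,\mathrm d\mu$ and $G(t)=\int_0^t\nu$. Since $u_0u_0^{\mathsf T}+u_1u_1^{\mathsf T}\preceq V$,

$$\mathrm e^{-G/4}V_0\preceq V_t\preceq V_0+4^DAI,\qquad \log\frac{\det V_t}{\det V_0}=U-\frac G2 . \tag{4.2}$$

*Total positivity.* Let $c_0,c_1$ be the first two columns of the lower triangular Cholesky factor of $\Gamma$. Their entries are $\varphi^{(i)\mathsf T}V^{-1}u_0$ and $\varphi^{(i)\mathsf T}V^{-1}u_1$. With the convention that entries with index $D$ vanish, (4.1) gives

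$$\dot\Gamma_{il}=\Gamma_{i+1,l}+\Gamma_{i,l+1}+\big(\tfrac\nu4-Y\sigma^2\big)(c_0c_0^{\mathsf T})_{il}+\tfrac\nu4(c_1c_1^{\mathsf T})_{il}. \tag{4.3}$$

We claim that all minors of $\Gamma$ are positive at all times.

At time $0$ we have $\Gamma=121^DPP^{\mathsf T}$, with $P_{il}=i!\binom li$. All minors of $P$ are non-negative, and those formed with the last columns are positive (Gessel and Viennot 1985). The claim at time $0$ follows from the Cauchy–Binet formula.

Suppose the claim holds on $[0,t_0)$, with $t_0$ in the interval of existence. Let $F$ be a minor whose columns are $0,\dots,q-1$. The first two terms of (4.3) contribute to $\dot F$ a sum of minors of $\Gamma$, which is non-negative. Adding $\epsilon c_ic_i^{\mathsf T}$ to $\Gamma$ multiplies $F$ by $1+\epsilon$ if $i<q$, and leaves it unchanged otherwise, as the Cholesky factorization shows. Hence $\dot F\ge-Y\sigma^2F$, and $F(t_0)>0$.

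By symmetry, the same holds for minors whose rows are $0,\dots,q-1$. If all minors of these two kinds are positive, then all minors of the matrix are positive (Gasca and Peña 1992). The claim therefore holds at $t_0$, and by continuity on the whole interval of existence.

*The bound on $U$.* By (4.3) and $\Gamma_{02}\ge0$,

$$\frac{\mathrm d}{\mathrm dt}\log(\Gamma_{00}\Gamma_{01})\ge\frac{2\Gamma_{01}}{\Gamma_{00}}+\frac{\Gamma_{11}}{\Gamma_{01}}+\frac\nu2-2Y\sigma^2\ge\frac52\nu-2Y\sigma^2 .$$

The last step uses the arithmetic–geometric mean inequality and $\nu^2\le\Gamma_{11}/\Gamma_{00}$.

At time $0$, $\Gamma_{00}\Gamma_{01}\ge121^{2D}$. At time $t$, (4.2) gives $\Gamma_{00}\Gamma_{01}\le\mathrm e^{G/2}121^{2D}2^{5D}$. Hence $G\le U+2D$. Using (4.2) again,

$$U/2-D\le U-G/2\le D\log(1+484^DA).$$

Thus $U$ and $G$ are at most $CD(D+L)$. In particular $V_t$ stays in a compact subset of the cone, and the solution exists on $[0,1]$.

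*The variation.* Put $x_i=\theta^{\mathsf T}u_i$, so that $x_0=h/\sigma$. By (4.1),

$$\frac{\mathrm d}{\mathrm dt}\,\theta^{\mathsf T}V\theta=h^2Y-\frac\nu4(x_0^2+x_1^2).$$

It follows that $x_0^2\le\theta^{\mathsf T}V\theta\le\|h\|^2+1$, and that $\int\nu(x_0^2+x_1^2)\le4(\|h\|^2+1)$. Finally, (4.3) gives

$$\frac{\mathrm d}{\mathrm dt}x_0^2=2\nu x_0x_1-\frac\nu4x_0^2+h^2Y .$$

The integral of its absolute value is at most $5(\|h\|^2+1)+\|h\|^2$. □

**Proof of Proposition 1.** (i) In Lemma 1, let $\tau_j$ be the first time at which $\int_0^t\sigma^2\,\mathrm d\mu$ reaches $j$, or $1$ if there is none. On a cell where this integral increases by $1$, the number $a_j(h)^2$ is at most $\int_{I_j}h^2\,\mathrm d\mu$ plus the variation of $h^2/\sigma^2$ on the cell. There is at most one other non-empty cell. Hence $\sum_ja_j(h)^2\le8(\|h\|^2+1)$.

Gauges can be transported by deterministic increasing changes of time, and concatenated. For $\mathcal P_{m,r}$ we thus obtain a gauge with at most $C|m|r(r+L)$ cells, for which

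$$\sum_ja_j(h)^2\le8(\|h\|^2+|m|). \tag{4.4}$$

There are at most $r|m|$ sign intervals. This settles the case $r\le L+2$.

Consider next $\mathcal T_D$ with $D>L$, and put $q=\lceil L\rceil+1$. If $|h|\le1$, Bernstein's inequality gives $|h^{(q)}|\le(\pi D)^q$. On each of $J=\lceil\mathrm e^2\pi D/q\rceil$ equal intervals, the Taylor polynomial of degree $q-1$ approximates $h$ to within $\mathrm e^{-q}$. Dividing it by $1+\mathrm e^{-q}$ gives a piecewise polynomial $h^*$ with $|h^*|\le1$ and $|h-h^*|\le1/A$. Since $Jq\le CD$, the previous case applies to $h^*$.

For $\mathcal P_{m,r}$ with $r>L+2$, rescale each interval of $m$ to $[0,1]$ and substitute $t=\sin^2(\pi x/2)$. The polynomial becomes a cosine polynomial in $\pi x$, and the exposure remains bounded by $2A$. The same approximation then applies on each interval.

There remains $\mathcal T_D$ with $D=2n+1\le L$. On each quarter $[t_0,t_0+1/4]$, substitute $x=\tan\pi(t-t_0)\in[0,1]$. Then $h=wP$, where $w=(2/(1+x^2))^n\in[1,2^n]$ and $P$ is a polynomial of degree at most $2n$ with $|P|\le1$. Apply (4.4) to $P$ with the measure $w^2\mu$, whose density is at most $4^nA$, and multiply the resulting weight by $w$. This gives a gauge for $h$ with at most $CDL$ cells.

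(ii) Choose an Auerbach basis $\varphi$ for the uniform norm. Then $|\varphi|^2\le D$, and $|\theta|^2\le D$ whenever $h=\theta^{\mathsf T}\varphi$ is bounded by $1$. Start from $V_0=I$. On the $j$th cell put $\sigma^2=\varphi^{\mathsf T}V_{j-1}^{-1}\varphi$, and end the cell when the integral of $\sigma^2\,\mathrm d\mu$ over it reaches $1$. Then set

$$V_j=\varrho\Big(V_{j-1}+\int_{I_j}\varphi\varphi^{\mathsf T}\,\mathrm d\mu\Big),\qquad\varrho=2^{-1/(2D)}.$$

Each completed cell multiplies the determinant by at least $\sqrt2$, while $\operatorname{tr}V_j\le D(1+A)$. There are therefore at most $CDL$ cells. Moreover $a_j(h)^2\le\theta^{\mathsf T}V_{j-1}\theta$. Summing the recursion gives $\sum_ja_j(h)^2\le(D+\|h\|^2)/(1-\varrho)$.

(iii) The functions $(s_\theta-s_{\theta'})/|\theta-\theta'|$ extend to a fixed complex neighbourhood of $[0,1]$. They form a relatively compact set of holomorphic functions, whose closure does not contain $0$.

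Given $h_0$ in this closure, choose a thin ellipse with foci $0$ and $1$ on which $h_0$ does not vanish. For $h$ close to $h_0$, the number of zeros inside the ellipse is constant, and these zeros stay away from it. Let $P$ be the monic real polynomial with these zeros. Both $h/P$ and $P/h$ are uniformly bounded on the ellipse, and hence inside it.

By compactness, there are $r$ and $C$, depending only on $S$, such that every $h\in S-S$ satisfies $|P|\le|h|\le C|P|$ on $[0,1]$ for some real polynomial $P$ of degree less than $r$. So $h$ has at most $r$ sign intervals, and (4.4) applied to $P$ gives (2.1). □

**Lemma 2.** *Let $X$ be an adapted càdlàg process of finite variation on a bounded interval, and let $y>0$. There is a predictable process $H$ with $|H|\le1$ such that*

$$\mathrm{TV}_y(\mathrm dX)\le2\int H\,\mathrm dX+\frac2y\sum(\Delta X)^2 .$$

**Proof.** Let $T_0$ be the left endpoint, and let $T_{i+1}$ be the first time after $T_i$ at which $|X-X_{T_i}|\ge y/2$. The process $X$ stays within $y/2$ of the step process equal to $X_{T_i}$ on $[T_i,T_{i+1})$. Hence

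$$\mathrm{TV}_y(\mathrm dX)\le\sum_i|X_{T_{i+1}}-X_{T_i}|\le\frac2y\sum_i(X_{T_{i+1}}-X_{T_i})^2 .$$

Add the square of the last incomplete increment, and expand each square by integration by parts. The result follows with $H_t=(2/y)(X_{t-}-X_{T_i})$ on $(T_i,T_{i+1}]$. □

**Proof of Proposition 2.** Constants depend on $B$, and $\mathbb E_j$ denotes expectation given $\mathcal F_{\tau_{j-1}}$. For bounded predictable $G$, the process

$$\exp\Big(\int_0^tG\,\mathrm dN-\int_0^t(\mathrm e^G-1)s\,\mathrm d\mu\Big) \tag{4.5}$$

is a martingale. Taking $G=\pm\lambda$ and $G=\pm2\lambda$ on $I_j$, we find at $g=s$ that $\mathbb E_jE_j^\pm=1$ and $\mathbb E_j(E_j^\pm)^2\le\mathrm e^4$. Thus $\mathbb E_j\psi_j=0$ and $\mathbb E_j\psi_j^2\le\mathbb E_j\zeta_j^2\le C$.

For $W_1$, this gives

$$\mathbb E_j\exp\big((\zeta_j\wedge K)^2/K^2\big)\le1+C/K^2 .$$

For $W_2$, Lemma 2 gives $W_2\le\sum_jU_j$, where $U_j=2H_j\bar\psi_j+2\bar\psi_j^2/K$ and $H_j$ is $\mathcal F_{\tau_{j-1}}$-measurable. We have $|U_j|\le4|\bar\psi_j|\le4K$ and $|\mathbb E_j\bar\psi_j|\le\mathbb E_j\psi_j^2/K$. Hence $\mathbb E_jU_j\le C/K$ and $\mathbb E_jU_j^2\le C$, so that

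$$\mathbb E_j\exp\big(U_j/(4K)\big)\le1+C/K^2 .$$

For $W_3$, put $\omega=a\sigma\wedge1$, so that $\int_{I_j}\omega^2\,\mathrm d\mu\le a^2$. Lemma 2 gives

$$\frac{\mathrm{TV}_{B'}(\nu_{j,a}(s))}{B'}\le\int_{I_j}G\,\mathrm dM+\frac{2a^2}{B'^2},\qquad G=\frac{2H\omega}{B'}+\frac{2\omega^2}{B'^2}.$$

Since $|G|\le3\omega/B'\le1$, (4.5) bounds the conditional exponential moment of the left-hand side by $\exp(11a^2/B'^2)$. Summing over $a$, we obtain $\mathbb E_j\mathrm e^{\xi_j/B'}\le\sum_{a\ge1}\mathrm e^{-a^2/B'^2}\le B'$. As $\mathrm e^{y/K}-1\le(\mathrm e^y-1)/K$ for $y\ge0$,

$$\mathbb E_j\exp\Big(\frac{(\xi_j-K)_+}{B'K}\Big)\le1+\frac{B'\mathrm e^{-K/B'}}K\le1+\frac C{K^2}.$$

Multiply each of these three bounds over the $k\le BDL$ cells, and apply Hölder's inequality. This gives $\mathbb E\exp(W(s)/(3B'K))\le\exp(CDL/K^2)$. Markov's inequality concludes the proof. □

**Proof of Proposition 3.** Constants depend on $B$. Since $\|h-h^*\|\le1$ and $K\le DL/K$, we may assume that $h=h^*$. Put

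$$v=g'-g-h,\qquad\rho_j^2=\int_{I_j}v^2\,\mathrm d\mu,\qquad a_j=a_j(h).$$

Fix $Z\le BD$ sign intervals of $h$, and ignore the empty cells. Call a cell *exceptional* if it meets several sign intervals, or if $\zeta_j(g)\vee\zeta_j(g')>K$. The set $\mathcal J$ of exceptional cells satisfies

$$K|\mathcal J|\le KZ+W_1(g)+W_1(g'). \tag{4.6}$$

*Exceptional cells.* Let $n_j$ be the number of sign intervals meeting $I_j$, and let $a=\lfloor a_j\rfloor+1$. On $I_j$ we have $|h|\le\omega:=a\sigma\wedge1$, and

$$\omega h\,\mathrm d\mu=\nu_{j,a}(g)-\nu_{j,a}(g')-\omega v\,\mathrm d\mu .$$

Integrating separately on the $n_j$ pieces gives

$$\int_{I_j}h^2\,\mathrm d\mu\le\int_{I_j}\omega|h|\,\mathrm d\mu\le\xi_j(g)+\xi_j(g')+\frac{24a^2}{B'}+2B'n_j+a\rho_j .$$

Now $a\rho_j\le a^2/B'+B'\rho_j^2$, $a^2\le2a_j^2+2$ and $\sum_{\mathcal J}n_j\le|\mathcal J|+Z$. Hence

$$\sum_{j\in\mathcal J}\int_{I_j}h^2\,\mathrm d\mu\le\frac{50}{B'}\sum_{j\in\mathcal J}a_j^2+W_3(g)+W_3(g')+C\big(K|\mathcal J|+Z+\|v\|^2\big). \tag{4.7}$$

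*Other cells.* Let $b_j=\int_{I_j}\lambda|h|\,\mathrm d\mu$, and let $\epsilon_j$ be the sign of $h$ on the sign interval containing $I_j$. Since $|h|\le(1+a_j)\lambda$ on $I_j$,

$$\int_{I_j}h^2\,\mathrm d\mu\le(1+a_j)b_j\le\frac{50}{B'}a_j^2+C(b_j+b_j^2). \tag{4.8}$$

We claim that

$$c(b_j+b_j^2)\le\epsilon_j\big(\psi_j(g)-\psi_j(g')\big)+2\rho_j\big(\zeta_j(g)+\zeta_j(g')\big)+\rho_j+\rho_j^2. \tag{4.9}$$

Exchanging $g$ and $g'$ if necessary, assume that $\epsilon_j=1$. Put $\beta_\pm=\int_{I_j}|\mathrm e^{\pm\lambda}-1|(g'-g)\,\mathrm d\mu$. As $\lambda/2\le|\mathrm e^{\pm\lambda}-1|\le2\lambda$, we have $\beta_\pm\ge b_j/2-2\rho_j$. Moreover,

$$\psi_j(g)-\psi_j(g')=E_j^+(g)(1-\mathrm e^{-\beta_+})+E_j^-(g)(\mathrm e^{\beta_-}-1).$$

The first term equals $E_j^+(g')(\mathrm e^{\beta_+}-1)$. The whole expression is therefore at least $-2\rho_j(\zeta_j(g)+\zeta_j(g'))$, which proves (4.9) when $b_j<8\rho_j$.

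If $b_j\ge8\rho_j$, then $\beta_\pm\ge b_j/4$. We also have the deterministic bound

$$E_j^+(g)E_j^-(g)=\exp\Big(-\int_{I_j}(2\cosh\lambda-2)\,g\,\mathrm d\mu\Big)\ge\mathrm e^{-2}.$$

The arithmetic–geometric mean inequality then gives $\psi_j(g)-\psi_j(g')\ge4\mathrm e^{-1}\sinh(b_j/8)$. This proves (4.9).

We now sum (4.9) over $j\notin\mathcal J$. On these cells $\psi_j=\bar\psi_j$, for both $g$ and $g'$. The cells contained in a given sign interval are consecutive, and $|\bar\psi_j|\le K$ on all cells. Hence

$$\sum_{j\notin\mathcal J}\epsilon_j\big(\psi_j(g)-\psi_j(g')\big)\le W_2(g)+W_2(g')+2KZ+2K|\mathcal J| .$$

For the other terms, use $2\rho_j\zeta_j\le K\rho_j^2+\zeta_j^2/K$ and $\rho_j\le K\rho_j^2+1/K$. Together with (4.6)–(4.8), this yields

$$\|h\|^2\le\frac{50}{B'}\sum_ja_j^2+C\big[W(g)+W(g')+K\|v\|^2+KZ+k/K\big].$$

By (2.1), the first term is at most $(\|h\|^2+D)/2$. Since $KZ+k/K\le2BDL/K$, the result follows. □

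**Proof of Theorem 1.** Proposition 2 and a union bound over pairs of models give $\mathbb P[\overline W(s)>\kappa Kx]\le\mathrm e^{-x}$.

Let $f\in S_m$. Apply Proposition 3 to $h=f-\tilde s$, and take the infimum over $g$ and $g'$. We obtain

$$\|f-\tilde s\|^2\le C\big[\gamma(f)+\mathrm{pen}(m)+\gamma(\tilde s)+\mathrm{pen}(\hat m)\big]\le C\big[2\gamma(f)+2\,\mathrm{pen}(m)+1\big].$$

Since $\gamma(f)\le K\|f-s\|^2+\overline W(s)$, the triangle inequality gives the first assertion. Integrating in $x$ gives the second. □

**Proof of Theorem 2.** Throughout, $A$ is large. With a small constant $c_0$ and an integer $n\le\sqrt A$ specified below, put

$$k=\lfloor(\log_2A)/40\rfloor,\qquad\delta=8^{-k},\qquad w=\delta/n,\qquad\beta=c_0n,\qquad b=\beta w=c_0\delta .$$

*Step 1: windows.* We construct $n\in[cD,D]$ disjoint windows $O_i=[z_i,z_i+w]$, a function $s_0$, and functions $h_{i,T}$ for $T\in O_i$, with two properties.

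(a) Every sum $s_0+\sum_{i\in I}h_{i,T_i}$ belongs to $S$, and lies in $[1/4,3/4]$ on the windows.

(b) All row and column sums of the matrix

$$\eta_{il}=\sup_{T\in O_i,\ t\in O_l}\big|h_{i,T}(t)-\mathbb 1_{i=l}\,\beta(T-t)\big|$$

are at most $Cb\delta$.

For the classical spaces, take $s_0=1/2$. For $\mathcal P_{m,r}$ with $r<9$, place one window at the midpoint of each interval of $m$. Take $h_{i,T}=\beta(T-t)$ on that interval and $0$ elsewhere.

For $r\ge9$, put $q=\lfloor r/3\rfloor$. On each interval of $m$, let the $z_i$ be those zeros of the transplanted Chebyshev polynomial of degree $q$ that lie in the middle half. Their spacing is of order $1/n$. Let $\ell_i$ be the Lagrange polynomial of $z_i$ for all $q$ zeros, extended by $0$ outside the interval. On $[-1,1]$ it is $T_q(x)/(T_q'(x_i)(x-x_i))$, where $|T_q'(x_i)|\ge q$. Moreover $|T_q(x)|\le1\wedge Cq|x-x_l|$ for each middle zero $x_l$. These bounds and Bernstein's inequality give

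$$|\ell_i(t)|\le\frac C{1+n|t-z_i|},\qquad\sup_{O_l}|\ell_i-\mathbb 1_{i=l}|\le\frac{C\delta}{1+n|z_i-z_l|}. \tag{4.10}$$

Take $h_{i,T}=\beta(T-t)\ell_i^3$. Then $|h_{i,T}(t)|\le Cc_0(1+n|t-z_i|)^{-2}$, which gives (a) for small $c_0$. The second bound in (4.10) gives (b).

For $\mathcal T_D$, let $n$ be the largest odd integer with $3n\le D$, and let $z_i=(i-1)/n$. The kernel $\ell_i(t)=\sin\pi n(t-z_i)/(n\sin\pi(t-z_i))$ satisfies (4.10) for the distance on the circle. Take $h_{i,T}=\beta(2\pi)^{-1}\sin(2\pi(T-t))\,\ell_i^3$.

For an analytic family, take $n=1$ and $s_0=s_{\theta_0}$, with $\theta_0$ interior. Two partial derivatives of $s_\theta$ at $\theta_0$ have a non-zero Wronskian at some $z_1\in(0,1)$. Rescale $s$ and $Y$ by constants so that $s_0(z_1)=1/2$. By the inverse function theorem, for small $c_0$ there is a $\theta$ such that $h_{1,T}=s_\theta-s_0$ has the same value and derivative at $z_1$ as $\beta(T-t)$. Taylor's formula gives (b), with a constant depending on the family.

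*Step 2: the exposure in one window.* Put $\varepsilon_j=b4^{-j}$ for $1\le j\le k$, and $v=\sum_j\varepsilon_j^{-2}$. Then

$$v(b\delta)^2\le2\cdot4^{-k}. \tag{4.11}$$

Choose an integer $J$ so large that $\alpha=1/(Jb^2)$ satisfies $\alpha\le1/4$ and $v\alpha\le4^{-k}$. Let $\Psi$ be a step function of period $\alpha/(A\delta)$. It takes each of the *levels* $0,b\delta,\dots,b-b\delta$ on a fraction $\delta$ of its period.

A *frame* is a time interval whose length is one period. At its start a level is chosen. During the frame, $Y=A$ where $\Psi$ equals that level, and $Y=0$ elsewhere. Each frame thus has $\mu$-measure $\alpha$.

Starting from the left end of the window, we run $k$ stages. Stage $j$ consists of $16^jJ$ consecutive frames, and so has $\mu$-measure $\varepsilon_j^{-2}$. It is followed by a pause of length $d_jw4^{-j}$, where $d_j\in\{0,1\}$. Outside the frames, $Y=0$.

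The frames have total length $v/(A\delta)$. This is at most $w\delta$, because $2^{19k+1}n\le c_0^2A$. The end $T(d)$ of the last pause therefore lies in the window, and during stage $j$,

$$|\beta(T(d)-t)-u_j|\le b\delta,\qquad\text{where }u_j=\sum_{l\ge j}d_l\varepsilon_l\le\tfrac43\varepsilon_j . \tag{4.12}$$

Let $u$ be the function equal to $u_j$ during stage $j$.

Fix $p\le1/2$, and define a law $Q$ for the digits and the events of the window. The digits are independent Bernoulli variables with parameter $p$. Given the digits, the intensity is $(s_0+u)Y$. The *history* at a given time consists of the earlier events in the window and the digits whose pauses have begun. The level of a frame in stage $j$ is

$$\bar u=\mathbb E_Q[u_j\mid\text{history at the start of the frame}],$$

rounded down to a multiple of $b\delta$. Bayes' formula defines these levels recursively, for every history.

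We use two kinds of exposure rule, both with these levels. The rule $\mathsf R_d$ uses a fixed string of digits $d$. The rule $\mathsf R_*$ draws $d_j$ at the end of stage $j$, from its conditional law under $Q$ given the history. Feeding back a posterior in this way is related to the constructions of Lattimore (2023) and to posterior matching (Shayevitz and Feder 2011). Both rules give a predictable exposure, whatever the true intensity.

For $\iota\in\{0,1\}$, let $P^\iota$ be the law of the digits and events under $\mathsf R_*$ when $s=s_0+\iota\Psi$.

*Step 3: $Q$ is close to $P^\iota$.* Fix a frame in stage $j$ and an index $l\ge j$, and condition on all the digits except $d_l$. Changing $d_l$ from $0$ to $1$ changes $s$ by $\varepsilon_l$ on the past frames. These have $\mu$-measure at most $2\varepsilon_l^{-2}$, and $s_0\ge1/4$. The likelihood ratio $\mathcal L$ of the history therefore has second moment at most $\mathrm e^8$ under $d_l=0$.

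The posterior probability of $d_l=1$ is $p\mathcal L/(p\mathcal L+1-p)$, so its second moment is at most $2\mathrm e^8p^2$. By Jensen's inequality, this remains true without the conditioning on the other digits. Minkowski's inequality gives $\mathbb E_Q\bar u^2\le Cp^2\varepsilon_j^2$. Hence

$$\mathbb E_Q\int\bar u^2\,\mathrm d\mu\le Cp^2k,\qquad\text{and always}\quad\int\bar u^2\,\mathrm d\mu\le2k . \tag{4.13}$$

Given the history, each digit has the same law under $Q$ and $P^\iota$. Under $Q$, the events of a frame form a mixture of Poisson processes with mean measures $(s_0+u_j)\mu$. Under $P^\iota$ they are Poisson with mean measure $(s_0+y)\mu$, where $y$ is $\iota$ times the level.

Let $u_j'$ be a conditionally independent copy of $u_j$, and let $\chi=\int(s_0+y)^{-1}\mathrm d\mu\le4\alpha$, the integral being over the frame. The conditional chi-square divergence is

$$\mathbb E\exp\big(\chi(u_j-y)(u_j'-y)\big)-1\le4\alpha(\bar u-y)^2+16\alpha^2 .$$

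There are $v/\alpha$ frames. The chain rule, (4.11) and (4.13) give

$$\mathrm{KL}(Q,P^\iota)\le C(1-\iota)p^2k+C4^{-k}. \tag{4.14}$$

*Step 4: all windows together.* We use Assouad's argument. Draw $\omega$ uniformly in $\{0,1\}^n$, and draw independent Bernoulli strings $d^{(1)},\dots,d^{(n)}$ with parameter $p$. In window $i$, use $\mathsf R_{d^{(i)}}$ if $\omega_i=1$, and $\mathsf R_*$ if $\omega_i=0$. Put

$$f=s_0+\sum_{\omega_i=1}h_{i,T(d^{(i)})}\in S,\qquad s=f+\iota\sum_{\omega_i=0}\Psi\mathbb 1_{O_i}.$$

This defines a random instance. For analytic families, only $\iota=0$ is used.

Fix $i$, and condition on $(\omega_l,d^{(l)})_{l\ne i}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data, together with the digits used in window $i$, given $\omega_i=0$ and $\omega_i=1$. Let $Q'$ be the law of the other windows given $\omega_i=0$.

Under a fixed rule, replacing $s$ by $s'\ge1/4$ costs at most $4\mathbb E\|s-s'\|^2$ in Kullback–Leibler divergence. By (b), (4.11) and (4.12), the divergence from $\mathbb P_1$ to $Q\otimes Q'$ is therefore at most $C4^{-k}$. The same holds from $\mathbb P_0$ to $P^\iota\otimes Q'$. By (4.14) and Pinsker's inequality, both $\mathbb P_0$ and $\mathbb P_1$ are within

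$$C\big((1-\iota)p\sqrt k+2^{-k}\big) \tag{4.15}$$

of $Q\otimes Q'$ in total variation. Assume that (4.15) is at most $1/8$, and that $pk\ge32$.

Write $\|\cdot\|_i$ for the norm restricted to $O_i$. We have $\|u\|_i^2\ge\sum_jd_j$, and by Chebyshev's inequality this is at least $pk/2$ with $Q$-probability at least $3/4$. On that event, one of $\|\hat s-s_0\|_i$ and $\|\hat s-s_0-u\|_i$ is at least $\sqrt{pk/8}$. Hence

$$\mathbb P_0\big[\|\hat s-s_0\|_i\ge\sqrt{pk/8}\big]+\mathbb P_1\big[\|\hat s-s_0-u\|_i\ge\sqrt{pk/8}\big]\ge\tfrac12 .$$

By (b), (4.11) and (4.12), we have $\|f-s_0\|_i\le1$ under $\mathbb P_0$, and $\|f-s_0-u\|_i\le1$ under $\mathbb P_1$. Summing over $i$, we obtain, on average over the random instance,

$$\mathbb E\|\hat s-f\|^2\ge npk/128 . \tag{4.16}$$

Take $\iota=0$ and $p=c/\sqrt k$. Then $s=f$, and (4.16) proves (i) and the assertion on analytic families.

Now take $\iota=1$. Since $0\le\Psi\le\bar u$ wherever $Y>0$, (4.13) and (4.15) give

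$$\mathbb E\|s-f\|^2\le Cn(p^2k+k2^{-k}). \tag{4.17}$$

Under the hypothesis of (ii), it follows that

$$npk/128\le2C_2D+CC_1n(p^2k+k2^{-k}).$$

If $C_1\le\sqrt k$, the choice $p=c/C_1$ gives $C_2\ge ck/C_1$. In all cases, (i) gives $C_2\ge c\sqrt k$. This proves (ii).

Finally, take the affine functions, so that $n=1$, with $\iota=1$ and $p$ a small constant. Then $s$ lies in the span of $1$, $t$ and $\Psi\mathbb 1_{O_1}$. By (4.16) and (4.17), the minimax risk on this space is at least $ck$, as stated after Corollary 1. □

**Proof of Theorem 3.** Keep the windows and the notation of the previous proof, and let $s=1/2$. In each window, stage $j$ is now an interval of length $\varepsilon_j^{-2}/A$ on which $Y=A$. If it contains $N_j$ events, put

$$Z_j=\varepsilon_j(N_j-\varepsilon_j^{-2}/2),\qquad d_j=\mathbb 1_{Z_j>0}.$$

The pauses are as before, and (4.12) still holds. The $nk$ variables $Z_j$ are independent and centred, with variance $1/2$ and $\mathbb E(Z_j)_+\ge c$.

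Let $h=\sum_ih_{i,T(d^{(i)})}$. Then $s+h\in S$. During stage $j$ we have $|h-u|\le Cb\delta$ and $|h|\le C\varepsilon_j$.

Each window contributes $\sum_{l\ge0}4^{-l}\sum_jd_{j+l}Z_j$ to $\int u\,\mathrm dM$. For fixed $l$, the terms of the inner sum are uncorrelated. They are centred if $l\ge1$, and have mean at least $c$ if $l=0$. So $\int u\,\mathrm dM$ has mean at least $cnk$ and variance at most $Cnk$.

Given all the counts, $h$ is fixed, and the events of each stage are independent and uniform on it. Bounding the conditional mean and variance gives

$$\mathbb E\Big|\int(h-u)\,\mathrm dM\Big|\le Cb\delta\Big(n\sum_j\varepsilon_j^{-1}+\sqrt{nv}\Big)\le Cn2^{-k}.$$

By the inequalities of Chebyshev and Markov, with probability at least $1-C/k$,

$$\int h\,\mathrm dM\ge cnk,\qquad\|h\|^2+\int h^2\,\mathrm dN\le Cnk . \tag{4.18}$$

The gains of a function $f$ over $s$, for least squares and for the log-likelihood, are

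$$2\int(f-s)\,\mathrm dM-\|f-s\|^2\qquad\text{and}\qquad\int\log(2f)\,\mathrm dN-\int(f-s)\,\mathrm d\mu .$$

Take $f=s+\theta h$, with $\theta$ a small constant. By (4.18) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, both gains are at least $cnk\ge c'DL$. The maximal least-squares gain over the linear space equals $\|\hat s-s\|^2$. This settles the case of the projection estimator.

Both gains are at most $2\int(f-s)\,\mathrm dM$. The other two estimators therefore satisfy $\int(\hat s-s)\,\mathrm dM\ge cDL$.

Fix a constant $y\ge1$, and a $1/A$-net of $S-s$ for the uniform norm, with at most $(3A)^D$ elements. By (4.5), with probability at least $1-1/A$, every $g$ in the net satisfies

$$y\int g\,\mathrm dM\le\mathrm e^y\|g\|^2+CDL .$$

With probability at least $1-C/A$ there are at most $2A$ events in all. Replacing $\hat s-s$ by its nearest point in the net then changes the integral by at most $3$. Thus

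$$y(cDL-3)\le2\mathrm e^y(\|\hat s-s\|^2+1)+CDL .$$

Taking for $y$ a large enough constant finishes the proof. □
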